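# Exact convergence conditions for an inertial-relaxed hybrid CGPM for constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines when the inertial-relaxed hybrid conjugate gradient projection method of Li, Wang and Wu converges for every continuous monotone equation that has a solution in a closed convex set. The method has a relaxation parameter $\kappa\in(0,2)$ and an inertial coefficient $t_k=\min\{t,\varepsilon_k/\|x_k-x_{k-1}\|^2\}$ with $0<t<1$. The original theorem takes $\varepsilon_k=k^{-2}$. For any nonincreasing positive sequence $\{\varepsilon_k\}$, we prove that the method converges on all such problems if and only if
$$\kappa(1-t+2t^2)\le 2(1-t)^2\qquad\text{or}\qquad\sum_k\varepsilon_k<\infty .$$
Under the first condition no truncation is needed, and $t_k$ may vary arbitrarily in $[0,t]$. If both conditions fail, the iterates are unbounded for a Lipschitz monotone equation in $R^3$. Under local Lipschitz continuity and a local error bound, the first condition also decides the rate of the original method. Convergence is linear when it holds, and otherwise the worst-case distance to the solution set has exact order $1/k$. The results are proved for multistep inertia with nonnegative coefficients whose upper bounds sum to less than one.

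**Keywords:** nonlinear equations; inertial-relaxed technique; projection method; global convergence; sharp parameter range

**Mathematics Subject Classification:** 65K05, 65H10, 90C56, 47H05

## 1. Introduction

### 1.1. Background and problem

Monotone equations arise as optimality systems in signal recovery, image restoration and equilibrium modelling. In large dimensions they are often solved by methods that use function values only. We consider the problem
$$F(x)=0,\quad x\in C, \tag{1.1}$$
where $F:R^n\to R^n$ is continuous and $C$ is closed and convex. Throughout, the solution set $C_*$ is assumed to be nonempty, and
$$F(z)^T(z-x_*)\ge0\quad\text{for all } z\in R^n,\ x_*\in C_*. \tag{1.2}$$
Condition (1.2) holds whenever $F$ is monotone or pseudo-monotone.

### 1.2. Related works

Conjugate gradient projection methods (CGPMs) descend from the hyperplane projection method of Solodov and Svaiter [2]. A unified analysis is given in [3], and a recent variant in [4]. Their inertial versions start each iteration from $y_k=x_k+t_k(x_k-x_{k-1})$. The convergence theory for such steps has two branches, both originating with Alvarez and Attouch [5].

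The first branch allows $t_k\le t<1$, but truncates $t_k$ so that $\sum_k t_k\|x_k-x_{k-1}\|^2$ is finite; see, for example, [6]. Li, Wang and Wu [1] followed this route for their inertial-relaxed hybrid conjugate gradient projection (IRHCGP) method. Their main theorem states that, for continuous monotone $F$ and with $t_k\|x_k-x_{k-1}\|^2\le k^{-2}$, the iterates converge to a solution of (1.1).

The second branch restricts $t$ instead. The bound in [5] is $t<1/3$, for nondecreasing coefficients. With a relaxation parameter $\kappa$, it becomes
$$t(1+t)<\nu(1-t)^2,\qquad \nu=\frac{2-\kappa}{\kappa}. \tag{1.3}$$
This condition was obtained by Attouch and Cabot [7] for proximal steps, by Alves et al. [8] for hyperplane projections, and by Maulén, Fierro and Peypouquet [9] for quasi-nonexpansive operators. The analysis in [7] also admits nonmonotone coefficients under a condition linking consecutive terms. Derivative-free methods without a summability condition, or with two inertial terms, appear in [10, 11]. General multistep schemes are treated in [12].

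A CGPM for (1.1) follows the relaxed hyperplane step with a projection onto $C$. If the two steps are treated as one quasi-nonexpansive operator, $\nu$ in (1.3) must be replaced by the smaller constant $1-\kappa/2$. The resulting bound on $t$ is below $1/3$ for every $\kappa$. For $\kappa=1$ it is $\sqrt5-2$, a value familiar from forward-backward splitting [13]. As for rates, the available estimates for accelerated derivative-free methods may depend on how the extrapolation term compares with the unknown distance to $C_*$; see [14].

We give a necessary and sufficient condition that joins the two branches. The contributions are as follows.

1. The projection onto $C$ causes no loss. Convergence holds under (1.3) with the full constant $\nu$, also in the case of equality, and for arbitrary coefficients $t_k\in[0,t]$. We obtain the corresponding bound for any number of nonnegative inertial terms (Theorem 1).
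2. Beyond this bound, a truncation by a nonincreasing sequence $\{\varepsilon_k\}$ guarantees convergence if and only if that sequence is summable (Theorem 2).
3. Under local Lipschitz continuity and a local error bound, the same bound separates linear convergence of the method of [1] from worst-case order $1/k$ (Theorem 3).

The sufficiency of a summable truncation is classical, as is the sufficiency of the strict inequality (1.3) for a constant coefficient when $C=R^n$. To our knowledge, the sharp constrained and multistep statements, the necessity of summability, and the dichotomy of rates are new.

Section 2 describes the method, and Section 3 proves global convergence. Section 4 shows that the conditions are necessary. Section 5 treats the convergence rate, and Section 6 concludes.

## 2. Motivation and method description

Fix an integer $m\ge1$ and numbers $t_1>0$ and $t_2,\dots,t_m\ge0$. Put
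$$S=\sum_{j=1}^m t_j,\qquad A=S^2+\sum_{j=1}^m(2j-1)t_j,$$
and assume that $S<1$. Write $\Delta_k=x_k-x_{k-1}$ and $M_k=\max_{1\le j\le m}\|\Delta_{k+1-j}\|^2$. The extrapolation point is
$$y_k=x_k+v_k,\qquad v_k=\sum_{j=1}^m t_{k,j}\Delta_{k+1-j},\qquad 0\le t_{k,j}\le t_j. \tag{2.1}$$
The *truncated rule* is the particular choice
$$t_{k,j}=\min\{t_j,\ \varepsilon_k/M_k\}, \tag{2.2}$$
with $t_{k,j}=t_j$ if $M_k=0$. Here $\{\varepsilon_k\}_{k\ge1}$ is a nonincreasing sequence of positive numbers. We also allow $\varepsilon_k\equiv\infty$, which gives constant inertia.

The remaining steps are those of [1]. The search direction is $d_k=-F(y_k)+\beta_kd_{k-1}$, where
$$\beta_k=\frac{\|F(y_k)\|^2-\theta_k(F(y_k)^Td_{k-1})^2/\|d_{k-1}\|^2}{\max\{\eta\|F(y_k)\|\|d_{k-1}\|,\ d_{k-1}^T(F(y_k)-F(y_{k-1})),\ \|F(y_{k-1})\|^2\}} \tag{2.3}$$
and $\theta_k=|F(y_k)^TF(y_{k-1})|/(\|F(y_k)\|\|F(y_{k-1})\|)$. We take $d_k=-F(y_k)$ if $k=0$, $d_{k-1}=0$ or $F(y_k)=0$.

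The step-length $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\dots\}$ such that
$$-F(y_k+\alpha d_k)^Td_k\ge\tau\alpha\,\Phi\,\|d_k\|^2,\qquad \Phi=\max\{\phi_1,\min\{\phi_2,\|F(y_k+\alpha d_k)\|^2\}\}. \tag{2.4}$$
With $z_k=y_k+\alpha_kd_k$ and $T_C$ the projection onto $C$, the update is
$$x_{k+1}=T_C[y_k-g_k],\qquad g_k=\kappa\pi_kF(z_k),\qquad \pi_k=\frac{F(z_k)^T(y_k-z_k)}{\|F(z_k)\|^2}. \tag{2.5}$$
If $F(y_k)=0$, we set $g_k=0$.

**Algorithm 1**

**Step 0.** Choose $x_0=x_{-1}=\dots=x_{-m}\in R^n$, $\eta>1$, $\tau,r\in(0,1)$, $0<\phi_1<\phi_2$ and $\kappa\in(0,2)$. Set $k:=0$.

**Step 1.** Compute $y_k$ by (2.1).

**Step 2.** Compute $d_k$ by (2.3).

**Step 3.** Compute $\alpha_k$ by (2.4), and set $z_k=y_k+\alpha_kd_k$.

**Step 4.** Compute $x_{k+1}$ by (2.5). Set $k:=k+1$ and go to Step 1.

Stopping tests are omitted because we study the infinite sequence. The IRHCGP method of [1] is the case $m=1$, with rule (2.2) and $\varepsilon_k=k^{-2}$.

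The following informal computation suggests the right condition. Suppose that $C=R^n$ and that consecutive steps are all close to one vector $\Delta$. Apart from terms that telescope, extrapolation adds about $A\|\Delta\|^2$ to the squared distance from a solution. The hyperplane step must satisfy $g_k\approx-(1-S)\Delta$, and it removes at least $\nu\|g_k\|^2$. This leads to
$$A\le\nu(1-S)^2,\qquad \nu=\frac{2-\kappa}{\kappa}. \tag{2.6}$$

**Remark 1.** For $m=1$ and $t_1=t$, condition (2.6) reads $\kappa(1-t+2t^2)\le2(1-t)^2$. Equivalently,
$$t\le t_*(\kappa):=\frac{2(2-\kappa)}{4-\kappa+\sqrt{16\kappa-7\kappa^2}}.$$
Table 1 compares $t_*(\kappa)$ with the bound obtained from (1.3) with the constant $1-\kappa/2$. Note that $t_*(\kappa)\to1$ as $\kappa\to0$.

**Table 1.** Admissible inertia for the constrained problem without truncation (rounded values).

| $\kappa$ | 0.1 | 0.5 | 1 | 1.55 |
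|---|---|---|---|---|
| Quasi-nonexpansive operator bound | 0.326 | 0.292 | 0.236 | 0.144 |
| Exact bound $t_*(\kappa)$ | 0.740 | 0.500 | 0.333 | 0.171 |

## 3. Global convergence

We first recall the properties of the direction and the line search established in [1]. Put $a_1=1-1/\eta$ and $a_2=1+1/\eta$.

**Lemma 1.** *Algorithm 1 is well defined, and for all $k\ge0$,*
$$F(y_k)^Td_k\le-a_1\|F(y_k)\|^2,\qquad a_1\|F(y_k)\|\le\|d_k\|\le a_2\|F(y_k)\|, \tag{3.1}$$
$$\kappa\tau\phi_1\|y_k-z_k\|^2\le\|g_k\|\|F(z_k)\|,\qquad \|g_k\|\le\kappa\|y_k-z_k\|. \tag{3.2}$$

*Proof.* Everything is immediate if $F(y_k)=0$, so let $F(y_k)\ne0$. Since $\theta_k\in[0,1]$, formula (2.3) gives $0\le\beta_k\|d_{k-1}\|\le\|F(y_k)\|/\eta$. This implies (3.1).

By continuity, (2.4) holds for all small $\alpha$. It yields $F(z_k)^T(y_k-z_k)\ge\tau\phi_1\|y_k-z_k\|^2>0$. Hence $\|g_k\|=\kappa F(z_k)^T(y_k-z_k)/\|F(z_k)\|$, and (3.2) follows. □

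For $x_*\in C_*$, write $c_k=\|x_k-x_*\|^2$ and $h_k=c_k-c_{k-1}$. The next lemma is the multistep form of the usual distance estimate.

**Lemma 2.** *For all $k\ge0$,*
$$c_{k+1}+\nu\|g_k\|^2\le\|y_k-x_*\|^2\le c_k+\sum_{j=1}^m t_{k,j}h_{k+1-j}+E_k, \tag{3.3}$$
*where*
$$E_k=\sum_{j=1}^m t_{k,j}\Big((j+S)\|\Delta_{k+1-j}\|^2+\sum_{i=1}^{j-1}\|\Delta_{k+1-i}\|^2\Big).$$

*Proof.* By (1.2) and (2.5), we have $g_k^T(y_k-x_*)\ge\|g_k\|^2/\kappa$. Since $T_C$ is nonexpansive,
$$c_{k+1}\le\|y_k-g_k-x_*\|^2\le\|y_k-x_*\|^2-\nu\|g_k\|^2 .$$

For the second inequality, expand $\|y_k-x_*\|^2=c_k+2v_k^T(x_k-x_*)+\|v_k\|^2$. The Cauchy–Schwarz inequality gives $\|v_k\|^2\le S\sum_jt_{k,j}\|\Delta_{k+1-j}\|^2$. With $l=k+1-j$, we also have
$$2\Delta_l^T(x_k-x_*)=h_l+\|\Delta_l\|^2+2\sum_{i=1}^{j-1}\Delta_l^T\Delta_{k+1-i}\le h_l+j\|\Delta_l\|^2+\sum_{i=1}^{j-1}\|\Delta_{k+1-i}\|^2 .$$
Multiplying by $t_{k,j}$ and summing over $j$ proves (3.3). □

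The following lemma explains why the constraint costs nothing. We test the projection inequality against the previous iterate, which is feasible, and obtain a lower bound on $\|g_k\|$ itself. Define
$$\sigma_k=\max\Big\{\|g_k+(1-S)\Delta_{k+1}\|,\ \min\{\|\Delta_{k+1}\|,\|\Delta_{k+1}-\Delta_k\|\}\Big\}.$$

**Lemma 3.** *For all $k\ge1$,*
$$\|g_k\|^2\ge(1-S)\Big(\|\Delta_{k+1}\|^2-\sum_{j=1}^m t_{k,j}\|\Delta_{k+1-j}\|^2+t_1\sigma_k^2\Big). \tag{3.4}$$

*Proof.* Since $x_k\in C$, the projection inequality gives $(y_k-g_k-x_{k+1})^T(x_{k+1}-x_k)\ge0$. That is,
$$-g_k^T\Delta_{k+1}\ge\|\Delta_{k+1}\|^2-v_k^T\Delta_{k+1}.$$
Put $u=g_k+(1-S)\Delta_{k+1}$. Then
$$\begin{aligned}\|g_k\|^2&=\|u\|^2-2(1-S)g_k^T\Delta_{k+1}-(1-S)^2\|\Delta_{k+1}\|^2\\&\ge\|u\|^2+(1-S)\big((1+S)\|\Delta_{k+1}\|^2-2v_k^T\Delta_{k+1}\big).\end{aligned}$$
By the identity $-2a^Tb=\|a-b\|^2-\|a\|^2-\|b\|^2$, the last bracket equals
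$$\|\Delta_{k+1}\|^2-\sum_jt_{k,j}\|\Delta_{k+1-j}\|^2+\sum_j\Big((t_j-t_{k,j})\|\Delta_{k+1}\|^2+t_{k,j}\|\Delta_{k+1}-\Delta_{k+1-j}\|^2\Big).$$
Every term of the final sum is nonnegative. Its term $j=1$ is at least $t_1\min\{\|\Delta_{k+1}\|^2,\|\Delta_{k+1}-\Delta_k\|^2\}$. Since $(1-S)t_1\le1$, inequality (3.4) follows. □

To sum these estimates, we use a multistep version of the positive-part argument of [5]. Write $[p]_+=\max\{p,0\}$.

**Lemma 4.** *Let $D_k,f_k\ge0$, and suppose that the real numbers $p_k$ satisfy*
$$p_{k+1}+D_k\le\sum_{j=1}^m t_{k,j}p_{k+1-j}+f_k\quad\text{for } k\ge K.$$
*Then, for $N\ge K$,*
$$\sum_{k=K}^{N-1}(p_{k+1}+D_k)\le\frac1{1-S}\Big(\sum_{j=1}^m[p_{K+1-j}]_++\sum_{k=K}^{N-1}f_k\Big).$$

*Proof.* The nonnegative number $B_k=\sum_jt_j[p_{k+1-j}]_++f_k$ bounds both $p_{k+1}+D_k$ and $[p_{k+1}]_+$. Therefore
$$\sum_{k=K}^{N-1}B_k\le S\sum_{k=K}^{N-1}B_k+\sum_{j=1}^m[p_{K+1-j}]_++\sum_{k=K}^{N-1}f_k .$$
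Rearranging proves the claim. □

In [1, 5], this argument is applied to $h_k$. Applying it to $h_k+\nu(1-S)\|\Delta_k\|^2$ removes the need for summability, without any assumption on how the coefficients vary. Put
$$R_K(x_*)=\max_{0\le j\le m}\|x_{K-j}-x_*\|.$$

**Lemma 5.** *There is a constant $\Gamma\ge1$, depending only on $m$, $t_1,\dots,t_m$ and $\kappa$, such that the following hold for all $x_*\in C_*$ and $N\ge K\ge1$.*

*(i) If (2.6) holds, then $c_N+\sum_{k=K}^{N-1}\sigma_k^2\le\Gamma^2R_K(x_*)^2$.*

*(ii) If $t_{k,j}M_k\le\varepsilon_k$ for all $k\ge1$ and all $j$, then $c_N+\sum_{k=K}^{N-1}\|g_k\|^2\le\Gamma^2\big(R_K(x_*)^2+\sum_{k\ge K}\varepsilon_k\big)$.*

*Proof.* Write $R=R_K(x_*)$.

(i) Put $p_k=h_k+\nu(1-S)\|\Delta_k\|^2$ and $D_k=\nu(1-S)t_1\sigma_k^2$. Substituting (3.4) into (3.3) gives
$$p_{k+1}+D_k\le\sum_jt_{k,j}p_{k+1-j}+E_k .$$
Next, $E_k\le\sum_jb_j\|\Delta_{k+1-j}\|^2$, where $b_j=(j+S)t_j+\sum_{i>j}t_i$ and $\sum_jb_j=A$. Setting $V=\sum_{l=K+1}^N\|\Delta_l\|^2$, we obtain
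$$\sum_{k=K}^{N-1}E_k\le AV+4mAR^2,\qquad \sum_{j=1}^m[p_{K+1-j}]_+\le m(1+4\nu)R^2 .$$
Since $\sum_{k=K}^{N-1}p_{k+1}=c_N-c_K+\nu(1-S)V$, Lemma 4 yields
$$c_N+\sum_{k=K}^{N-1}D_k+\Big(\nu(1-S)-\frac A{1-S}\Big)V\le R^2+\frac{m(1+4\nu+4A)}{1-S}R^2 .$$
The coefficient of $V$ is nonnegative by (2.6), which proves (i).

(ii) In this case $E_k\le\sum_j(2j-1+S)\varepsilon_k\le(m^2+m)\varepsilon_k$. Apply Lemma 4 to (3.3) with $p_k=h_k$, $D_k=\nu\|g_k\|^2$ and $f_k=E_k$, and use $[h_{K+1-j}]_+\le R^2$. □

When equality holds in (2.6), the preceding proof gives no bound on $\sum_k\|\Delta_k\|^2$. We use instead the fact that a bounded sequence cannot move in a nearly straight line at a fixed speed for long.

**Lemma 6.** *Let $q\ge1$ be an integer. If $\sigma_k\le\sigma$ for $l-q\le k\le l-1$, and $\|x_l-x_{l-q}\|\le B$, then*
$$\|\Delta_l\|\le B/q+q\sigma,\qquad\|g_{l-1}\|\le\|\Delta_l\|+\sigma .$$

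*Proof.* The second bound follows from the definition of $\sigma_{l-1}$. For the first, we may assume that $\|\Delta_l\|>q\sigma$. We claim that $\|\Delta_{l-i}-\Delta_l\|\le i\sigma$ for $0\le i\le q-1$.

If the claim holds for some $i\le q-2$, then $\|\Delta_{l-i}\|>\sigma$. The bound $\sigma_{l-i-1}\le\sigma$ then forces $\|\Delta_{l-i}-\Delta_{l-i-1}\|\le\sigma$, which gives the claim for $i+1$.

Summing over $i$, we find $\|x_l-x_{l-q}-q\Delta_l\|\le q^2\sigma$. The first bound follows. □

These lemmas lead to the global convergence theorem.

**Theorem 1.** *Let $F$ be continuous, let $C_*\neq\emptyset$, and let (1.2) hold. Suppose that one of the following conditions is satisfied:*

*(i) inequality (2.6) holds, and the coefficients $t_{k,j}\in[0,t_j]$ are arbitrary;*

*(ii) $t_{k,j}M_k\le\varepsilon_k$ for all $k\ge1$ and all $j$, and $\sum_k\varepsilon_k<\infty$.*

*Then the sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ generated by Algorithm 1 converge to the same point of $C_*$.*

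*Proof.* In both cases, $\{x_k\}$ is bounded by Lemma 5. We proceed in three parts.

(a) *The sequences $\Delta_k$, $v_k$ and $g_k$ tend to zero.* In case (i), Lemma 5 gives $\sigma_k\to0$. By Lemma 6, $\limsup_l\|\Delta_l\|\le B/q$ for every $q$, where $B$ is the diameter of $\{x_k\}$. Thus $\Delta_k\to0$, and then $g_k\to0$ and $v_k\to0$.

In case (ii), Lemma 5 gives $g_k\to0$, while $\|v_k\|\le m\sqrt{\varepsilon_k}\to0$. For $k\ge1$ we have $x_k=T_C[x_k]$, so $\|\Delta_{k+1}\|\le\|v_k\|+\|g_k\|\to0$.

(b) *Every cluster point $\bar x$ of $\{x_k\}$ belongs to $C_*$.* Clearly $\bar x\in C$. The sequences $\{y_k\}$, $\{d_k\}$, $\{z_k\}$ and $\{F(z_k)\}$ are bounded, so (3.2) gives $\alpha_k\|d_k\|\to0$.

Suppose that $F(\bar x)\ne0$. Along a subsequence, $y_k\to\bar x$ and $d_k\to\bar d$. By (3.1),
$$-F(\bar x)^T\bar d\ge a_1\|F(\bar x)\|^2>0 .$$
In particular $\bar d\neq0$, so $\alpha_k\to0$ along this subsequence. For large $k$ in it, the trial step $\alpha_k/r$ was rejected, and hence
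$$-F(y_k+r^{-1}\alpha_kd_k)^Td_k<\tau\phi_2r^{-1}\alpha_k\|d_k\|^2 .$$
In the limit we obtain $-F(\bar x)^T\bar d\le0$, a contradiction.

(c) *The whole sequence converges.* Let $x_K\to\bar x$ along a subsequence. By (a), $R_K(\bar x)\to0$ along the same subsequence. Lemma 5 with $x_*=\bar x$ then gives $\sup_{N\ge K}\|x_N-\bar x\|\to0$. Hence $x_k\to\bar x$. Since $v_k\to0$ and $\alpha_k\|d_k\|\to0$, the sequences $\{y_k\}$ and $\{z_k\}$ have the same limit. □

**Remark 2.** Theorem 1 of [1] is case (ii) with $m=1$ and $\varepsilon_k=k^{-2}$. The experiments in [1] use $\kappa=1.55$ and $t=0.015$. By case (i), the truncation is unnecessary for this $\kappa$ for every $t\le0.17$. The proof uses the direction only through (3.1), so it applies to every CGPM direction satisfying bounds of that form.

## 4. Necessity of the conditions

In this section, (2.6) is assumed to fail, and the coefficients follow rule (2.2). Planar rotations are the customary test problems for inertial methods. However, a rotation alone does not show that summability is necessary, because a vanishing truncation can damp the oscillation. We therefore add a weak coupling that converts the oscillation into a drift along the solution set.

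Identify $R^3$ with $\mathbb C\times R$, and write $x=(w,\xi)$. For a small $\mu\in(0,1)$, define
$$F(x)=\mu(\mathrm iw,0)+\mu^3G(x),\qquad G(x)=\frac{x}{\max\{1,\|x\|\}}-(0,1). \tag{4.1}$$
Take $C=R^3$ and $x_0=(1,2)$.

Up to a constant, $G$ is the projection onto the unit ball, so it is firmly nonexpansive. Hence $F$ is monotone and $2\mu$-Lipschitz. Its zero set is $C_*=\{0\}\times[1,\infty)$.

The last component $G_\xi$ is nonpositive everywhere. For $\xi\ge1$, we have
$$\|G(x)\|\le|w|,\qquad G_\xi(x)=-\frac{|w|^2}{\|x\|(\|x\|+\xi)}. \tag{4.2}$$
The first bound holds because $\|G(x)\|$ is at most the angle between $x$ and $(0,1)$, and the tangent of this angle is $|w|/\xi$.

Since $\beta_k$, $\pi_k$ and $t_{k,j}$ are nonnegative, induction shows that the last components of $d_k$, $\Delta_k$ and $v_k$ are nonnegative. Thus all iterates and trial points satisfy $\xi\ge2$, and (4.2) applies to them.

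Write $x_k=(w_k,\xi_k)$, and let $\omega_k$ be the complex component of $y_k$. Let $\bar\alpha$ be the largest element of $\{1,r,r^2,\dots\}$ with $\tau\phi_1\bar\alpha<1$. Below, the constants in $O(\cdot)$ depend only on the parameters of the method. They do not depend on $k$, $\mu$ or $\{\varepsilon_k\}$.

**Lemma 7.** *For all sufficiently small $\mu$ and all $k\ge0$, the following hold.*

*(i) $w_k\neq0$, $\|\Delta_k\|=O(\mu|w_k|)$, and $\omega_k=(1+O(\mu))w_k$.*

*(ii) The numbers $\pi_k$ are bounded below by a positive constant.*

*(iii) If $|w_k|\le1$, then $w_{k+1}=\zeta\omega_k+O(\mu^3|w_k|)$, where $\zeta=1-\mathrm i\kappa\bar\alpha\mu-\kappa\bar\alpha^2\mu^2$.*

*Proof.* (i) Put $\Lambda=8/(1-S)$. We show by induction that $w_k\ne0$ and $\|\Delta_k\|\le\Lambda\mu|w_k|$. This is true for $k\le0$.

If it is true up to $k$, then $|w_{l-1}|\le(1+\Lambda\mu)|w_l|$ for $l\le k$. Hence
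$$\|v_k\|\le S\Lambda\mu(1+O(\mu))|w_k|,\qquad \omega_k=(1+O(\mu))w_k .$$
By (3.1), (3.2) and (4.2), $\|g_k\|\le4\|F(y_k)\|\le4\mu(1+O(\mu))|w_k|$. Since $S\Lambda+4=\Lambda(1+S)/2$, we get
$$\|\Delta_{k+1}\|\le\tfrac{1+S}2\Lambda\mu(1+O(\mu))|w_k| .$$
For small $\mu$, this implies $w_{k+1}\ne0$ and $\|\Delta_{k+1}\|\le\Lambda\mu|w_{k+1}|$.

To prove (ii) and (iii), we estimate the direction, the step-length and the update in turn.

*The direction.* By (i), $\|y_k-y_{k-1}\|=O(\mu|w_k|)$. Therefore
$$\|F(y_k)-F(y_{k-1})\|=O(\mu)\|F(y_k)\|,\qquad 1-\theta_k=O(\mu^2).$$
Put $\varrho_k=\|d_k+F(y_k)\|/\|F(y_k)\|$, and let $\psi_k$ be the angle between $F(y_k)$ and $d_{k-1}$. Then
$$\sin\psi_k\le\frac{\|d_{k-1}+F(y_k)\|}{\|F(y_k)\|}\le2\varrho_{k-1}+O(\mu).$$
Formula (2.3) now gives, for some constant $B$,
$$\varrho_k\le1-\theta_k\cos^2\psi_k\le(1-\theta_k)+\sin^2\psi_k\le B\mu^2+8\varrho_{k-1}^2 .$$
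Since $\varrho_0=0$, induction yields $\varrho_k\le2B\mu^2$ whenever $32B\mu^2\le1$. Consequently,
$$d_k=-\mu(\mathrm i\omega_k,0)+O(\mu^3|w_k|), \tag{4.3}$$
and $d_k^Td_{k-1}>0$ for $k\ge1$.

*The step-length.* For $0<\alpha\le1$, we claim that
$$(1-O(\mu))\|d_k\|^2\le-F(y_k+\alpha d_k)^Td_k<\|d_k\|^2. \tag{4.4}$$
The left inequality follows from $\varrho_k=O(\mu^2)$ and the Lipschitz bound.

For the right one, note first that $-F(y_k)^Td_k=\|d_k\|^2-\beta_kd_{k-1}^Td_k\le\|d_k\|^2$, with equality for $k=0$. By (4.3), the complex components of $y_k$ and $y_k+\alpha d_k$ are not real multiples of each other. Hence $G$ takes different values at these two points. Firm nonexpansiveness of $G$ then gives $(F(y_k+\alpha d_k)-F(y_k))^Td_k>0$, which proves (4.4).

By (4.4), every trial step larger than $\bar\alpha$ is rejected. For small $\mu$, every trial step with $\tau\phi_2\alpha\le1/2$ is accepted. Thus $\alpha_k\ge\min\{1,r/(2\tau\phi_2)\}$. If $|w_k|\le1$, then $F$ is $O(\mu)$ at all trial points, so $\Phi=\phi_1$. In that case $\alpha_k=\bar\alpha$ for small $\mu$.

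*The update.* By (4.2) and (4.3),
$$F(z_k)=\mu\big((\mathrm i+\alpha_k\mu)\omega_k,0\big)+O(\mu^3|w_k|).$$
Both $-F(z_k)^Td_k$ and $\|F(z_k)\|^2$ therefore equal $\mu^2|\omega_k|^2(1+O(\mu^2))$. Hence $\pi_k=\alpha_k(1+O(\mu^2))$, which proves (ii). Substituting into $x_{k+1}=y_k-\kappa\pi_kF(z_k)$ proves (iii). □

We next show that the oscillation cannot fall below the scale at which the truncation acts.

**Lemma 8.** *If (2.6) fails and $\mu$ is sufficiently small, then*
$$\operatorname{dist}(x_k,C_*)=|w_k|\ge\tfrac14\min\{1,\sqrt{\varepsilon_k}\}\quad\text{for all }k\ge1 .$$

*Proof.* Consider the polynomial
$$P(X)=X^{m+1}-\zeta\Big(X^m+(X-1)\sum_{j=1}^m t_jX^{m-j}\Big).$$
At $\mu=0$, it has the simple root $1$, with $P'(1)=1-S$. It therefore has a root $\lambda=e^s$ that depends analytically on $\mu$, with $s=O(\mu)$. The equation $P(e^s)=0$ can be written as
$$s-\log\Big(1+\sum_jt_j\big(e^{(1-j)s}-e^{-js}\big)\Big)=\log\zeta .$$
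Expanding both sides gives
$$(1-S)s+\tfrac12As^2=-\mathrm i\kappa\bar\alpha\mu-\tfrac12\nu\kappa^2\bar\alpha^2\mu^2+O(\mu^3).$$
Thus $s=-\mathrm i\kappa\bar\alpha\mu/(1-S)+O(\mu^2)$. Taking real parts, we find
$$\log|\lambda|=\frac{\kappa^2\bar\alpha^2\big(A-\nu(1-S)^2\big)}{2(1-S)^3}\,\mu^2+O(\mu^3). \tag{4.5}$$
The coefficient of $\mu^2$ is positive because (2.6) fails.

Factor $P(X)=(X-\lambda)\sum_{l=0}^mq_lX^{m-l}$, and put $U_k=\sum_{l=0}^mq_lw_{k-l}$. The $q_l$ stay bounded as $\mu\to0$, and their sum is $1-S+O(\mu)$. By Lemma 7(i), both $U_k$ and $U_{k+1}$ are of the form $(1-S+O(\mu))w_k$.

Call $k$ *regular* if $|w_k|\le1$ and $t_{k,j}=t_j$ for all $j$. The index $0$ is regular. For regular $k$, Lemma 7(iii) gives
$$U_{k+1}-\lambda U_k=w_{k+1}-\zeta\omega_k=O(\mu^3|U_k|).$$
By (4.5), it follows that $|U_{k+1}|\ge|U_k|$ for small $\mu$.

If $k$ is not regular, then $|w_k|>1$ or $M_k>\varepsilon_k$. Since $M_k=O(\mu^2|w_k|^2)$, both cases give $|w_k|\ge e_k:=\min\{1,\sqrt{\varepsilon_k}\}$. Hence $|U_{k+1}|\ge(1-S)e_k/2$.

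Finally, $|U_0|\ge(1-S)/2$ and $\{e_k\}$ is nonincreasing. Induction gives $|U_k|\ge(1-S)e_k/2$ for all $k\ge1$. Since $|U_k|\le2(1-S)|w_k|$, the lemma follows. □

Together with Theorem 1, this gives the exact condition for convergence.

**Theorem 2.** *Fix any parameters of Algorithm 1, and use rule (2.2) with a nonincreasing positive sequence $\{\varepsilon_k\}$ or with $\varepsilon_k\equiv\infty$. The following statements are equivalent.*

*(i) For every $n$, every continuous monotone $F:R^n\to R^n$, every closed convex $C$ with $C_*\ne\emptyset$, and every $x_0$, the sequences $\{x_k\}$, $\{y_k\}$ and $\{z_k\}$ converge to the same point of $C_*$.*

*(ii) Inequality (2.6) holds, or $\sum_k\varepsilon_k<\infty$.*

*If (ii) fails, then $\{x_k\}$ is unbounded for a Lipschitz monotone equation with $C=R^3$.*

*Proof.* Theorem 1 shows that (ii) implies (i).

Suppose that (ii) fails, and consider problem (4.1) with $\mu$ small. By Lemma 8, $\sum_k|w_k|^2=\infty$.

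Assume that $\{x_k\}$ is bounded. Then $\{z_k\}$ is bounded as well, and the complex component of $z_k$ is $(1+O(\mu))w_k$. The last component of $v_k$ is nonnegative. Hence (4.2) and Lemma 7(ii) give a constant $c>0$ such that
$$\xi_{k+1}-\xi_k\ge-\kappa\pi_k\mu^3G_\xi(z_k)\ge c|w_k|^2\quad\text{for all }k.$$
Thus $\xi_k\to\infty$, which is a contradiction. □

**Remark 3.** In this example, $F$ is nonzero at every $x_k$, $y_k$ and $z_k$. The stopping tests of [1] with zero tolerance would therefore never be met.

## 5. Convergence rate

Condition (2.6) matters even when the truncation is summable, because it decides the rate. We say that (1.1) is *regular at* $\bar x\in C_*$ if there are a neighborhood $\mathcal U$ of $\bar x$ and constants $L,\gamma>0$ such that $F$ is $L$-Lipschitz on $\mathcal U$ and
$$\operatorname{dist}(x,C_*)\le\gamma\|F(x)\|\quad\text{for all }x\in C\cap\mathcal U .$$

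**Theorem 3.** *Let $F$ be continuous, let $C_*\neq\emptyset$, let (1.2) hold, and let (1.1) be regular at every solution.*

*(i) If (2.6) holds, then $\{x_k\}$ converges R-linearly to a solution, for arbitrary $t_{k,j}\in[0,t_j]$.*

*(ii) Under rule (2.2) with $\varepsilon_k=k^{-2}$, we have $\operatorname{dist}(x_k,C_*)=O(1/k)$.*

*(iii) If (2.6) fails, then the order in (ii) cannot be improved. There is a Lipschitz monotone problem in $R^3$, regular at every solution, for which $\operatorname{dist}(x_k,C_*)\ge1/(4k)$ for all $k\ge1$.*

*Proof.* In cases (i) and (ii), Theorem 1 gives $x_k\to\bar x\in C_*$, and then $d_k\to0$. For large $k$, the points $x_k$, $y_k$ and all trial points lie in $\mathcal U$.

By (3.1), a rejected trial step $\alpha$ satisfies
$$a_1\|F(y_k)\|^2-L\alpha\|d_k\|^2<\tau\phi_2\alpha\|d_k\|^2 .$$
Hence $\alpha_k\ge\min\{1,ra_1/(a_2^2(L+\tau\phi_2))\}$. Moreover, $\|F(z_k)\|\le(1+La_2)\|F(y_k)\|$. Inequalities (3.1) and (3.2) now give $\|F(y_k)\|=O(\|g_k\|)$.

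Put $\delta_k=\operatorname{dist}(x_k,C_*)$. Since $\|F(x_k)\|\le\|F(y_k)\|+L\|v_k\|$, there are $k_0\ge1$ and $\gamma'>0$ such that
$$\delta_k\le\gamma'(\|g_k\|+\|v_k\|)\quad\text{for }k\ge k_0. \tag{5.1}$$

(i) Put $\rho_K=\min_{x_*\in C_*}R_K(x_*)$, and fix an integer $q\ge2(7\gamma'+3m)\Gamma$. Let $K\ge k_0$, and let $x_*$ attain $\rho_K$. By Lemma 5(i),
$$\|x_N-x_*\|\le\Gamma\rho_K\quad(N\ge K),\qquad\sum_{k\ge K}\sigma_k^2\le\Gamma^2\rho_K^2. \tag{5.2}$$

Divide the $q^4(q+m)$ indices starting at $K$ into $q^4$ consecutive blocks of length $q+m$. On at least one block, $\sigma_k\le\Gamma\rho_K/q^2$ throughout. Let $K'-1$ be the last index of that block. Lemma 6 gives
$$\|\Delta_l\|\le3\Gamma\rho_K/q\quad(K'-m\le l\le K'),\qquad\|g_{K'-1}\|\le4\Gamma\rho_K/q .$$
In particular, $\|v_{K'-1}\|\le3\Gamma\rho_K/q$. By (5.1), $\delta_{K'-1}\le7\gamma'\Gamma\rho_K/q$.

Each of the points $x_{K'-m},\dots,x_{K'}$ lies within $3m\Gamma\rho_K/q$ of $x_{K'-1}$. Therefore
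$$\rho_{K'}\le(7\gamma'+3m)\Gamma\rho_K/q\le\rho_K/2,\qquad K<K'\le K+q^4(q+m).$$
By (5.2), we also have $\|x_N-\bar x\|\le2\Gamma\rho_K$ for all $N\ge K$. Repeating the halving step proves R-linear convergence.

(ii) Here $\|v_k\|\le m/k$. Applying the first inequality of (3.3) to a solution nearest to $x_k$ gives
$$\delta_{k+1}^2\le(\delta_k+m/k)^2-\nu\|g_k\|^2 .$$
Choose $H>m\gamma'$ so large that $(1+m/H)^2-\nu(1/\gamma'-m/H)^2\le\vartheta^2$ for some $\vartheta\in(0,1)$.

Let $k\ge k_0$. If $\delta_k\ge H/k$, then (5.1) gives $\|g_k\|\ge(1/\gamma'-m/H)\delta_k$, and so $\delta_{k+1}\le\vartheta\delta_k$. Otherwise, $\delta_{k+1}\le(H+m)/k$. Thus
$$\delta_{k+1}\le\max\{\vartheta\delta_k,\ (H+m)/k\},$$
which implies $\delta_k=O(1/k)$.

(iii) For the mapping (4.1), we have $\|F(x)\|\ge\mu|w|$ everywhere, and $\|F(x)\|\ge\mu^3(1-\xi)$ for $0\le\xi\le1$. Hence
$$\operatorname{dist}(x,C_*)\le(\mu^{-1}+\mu^{-3})\|F(x)\|\quad\text{for }\xi\ge0 .$$
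The problem is therefore regular at every solution. The lower bound is Lemma 8 with $\varepsilon_k=k^{-2}$. □

## 6. Conclusions

We have characterized the truncated inertial rules for which the IRHCGP method, and its multistep extension, converge on all solvable continuous monotone equations with convex constraints. If $A\le\nu(1-S)^2$, the coefficients may vary freely within their bounds, and convergence is linear under local Lipschitz continuity and a local error bound. If this inequality fails, a nonincreasing truncation sequence must be summable, and the choice $\varepsilon_k=k^{-2}$ limits the worst-case rate on such regular problems to $1/k$. The analysis is confined to nonnegative inertial coefficients with $S<1$. We have not determined the exact range for coefficients of mixed sign in the presence of constraints.
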